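# Noise tolerance in data-driven MPC: an updated multi-step scheme within logarithmic factors of the best LTI design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized data-driven model predictive control (DD-MPC) stabilizes a linear time-invariant (LTI) plant if the noise in the data is small enough. We quantify how small, and show that the resulting threshold is nearly optimal. We use the usual regularized problem, with slack on inputs and outputs, solve it at every step, and move its window only every $n$ steps. Let $\gamma$ be any number above the best closed-loop $H_\infty$ gain of a strictly causal LTI controller, and let $n$ be sufficiently large. Without input constraints, the suitably tuned scheme is exponentially stabilizing for noise-to-excitation ratios up to order $1/(\gamma\log^2 n)$, and its $\ell_2$ gain is $O(\gamma\log n)$. The constants are universal. Under convex input constraints the result holds locally, and for stable plants it holds globally with $\gamma$ determined by the open-loop gain. Conversely, for every plant there are data, with noise on inputs and outputs, for which no strictly causal LTI design tolerates a ratio above a constant times the inverse optimal gain. We also show that the usual sliding window can fail at a ratio of order $n^{-1/2}$.

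## I. Introduction

The Fundamental Lemma [1] describes the trajectories of an LTI system as the image of a data matrix, and DD-MPC optimizes over this image in place of a model [2], [3]. If the data are noisy, one adds a slack variable and penalizes it together with the coefficient vector. The closed loop is then practically stable for sufficiently small noise [3]–[7]. Berberich, Köhler, Müller and Allgöwer [4] traced this to a general principle: noise changes the optimal input only slightly, and nominal MPC is inherently robust against small input errors. As they point out, the guarantee is qualitative. It leaves open how much noise is admissible, and whether inherent robustness can compete with a dedicated robust design.

We answer both questions for an *updated multi-step* implementation in the sense of [8], in which the window of length $4n$ stays in place for $n$ steps while new measurements enter. Let $E$ be the error in the data matrix and $s$ its excitation level (Definition II.1). Let $\gamma_\star$ be the optimal closed-loop gain over strictly causal LTI controllers, so that $1/\gamma_\star$ is their best gap-metric margin [9], [10].

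1. **Guarantee (Theorem III.1).** Let $\gamma>\gamma_\star$, let $n$ be large enough, and put $\Lambda=8\lceil\log_2n\rceil+100$. Without input constraints, and with weights chosen from $\gamma$, $s$ and $n$, the closed loop is exponentially stable with $\ell_2$ gain at most $30\gamma\Lambda$ whenever
$$\frac{\|E\|}{s}\le\frac1{10\gamma\Lambda^2}.$$
The order of the plant and the numbers of inputs and outputs do not enter these bounds. Convex input constraints are covered locally, and globally for stable plants with $\gamma$ determined by the open-loop gain (Corollaries III.1 and III.2).

2. **Lower bound (Theorem IV.1).** Every plant belongs to a family of plants with comparable optimal gains, all consistent with one data set at $\|E\|/s\le c/\gamma_\star$, that no single strictly causal LTI controller stabilizes. The constant $c$ is universal, and the noise affects inputs and outputs.

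3. **Examples (Propositions IV.1 and IV.2).** With a sliding window, the same optimization problem can destabilize a static plant at $\|E\|/s=30/\sqrt n$. For the updated scheme and general data matrices, the logarithm in our noise condition is necessary.

As in [4], the proof combines a continuity estimate with a nominal stability argument. The new observation is that, while the window stays in place, the successive plans are the minimum-norm points of *nested* convex sets. Their increments therefore behave like orthogonal vectors. The dyadic chaining argument of Rademacher and Menshov [11] then shows that $n$ re-optimizations amplify errors only by a factor $\log n$.

Section II introduces the setting, Section III proves the guarantee, and Section IV treats its limits. Section V concludes.

*Notation.* Intervals $[a,b)$ of time instants consist of integers. The restriction of a signal $f$ to an interval $I$ is $f_I$, and signals are extended by zero when filtered or projected. We write $\|\cdot\|$ for the Euclidean, $\ell_2$ and induced norms, $H^\dagger$ for the pseudoinverse, and $H_L(f)$ for the Hankel matrix of depth $L$. Transfer matrices are real rational functions of the delay $\zeta$. They are stable if they have no poles in $|\zeta|\le1$.

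## II. Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
with $(A,B)$ controllable, $(A,C)$ observable, $u_t\in\mathbb R^m$, and transfer matrix $P$. Its input-output sequences $w=(u,y)$ are called trajectories. Cost weights $Q,R\succ0$ are absorbed by scaling $y$ and $u$.

A controller commands $\tilde u$ and measures $\tilde y$, where
$$\tilde w=(\tilde u,\tilde y)=w+d.$$
Thus $d$ collects input disturbances and online measurement noise. We require $\tilde u_t\in\mathbb U$ for a closed convex set $\mathbb U\ni0$.

For a strictly causal, internally stabilizing LTI controller $\tilde u=K\tilde y$, we have $w=-Td$ and $\tilde w=Sd$, where
$$T=\begin{bmatrix}I\\P\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}I&-K\end{bmatrix},\qquad S=I-T.$$
We call $T$ a *closed-loop map* and set $\gamma_\star=\inf_K\|T\|_\infty$. Since $T$ is a nontrivial projection, $\|S\|_\infty=\|T\|_\infty\ge1$ [12].

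The closed-loop maps are exactly the stable projections onto the image of $\begin{bmatrix}I\\P\end{bmatrix}$ with $T(0)=\begin{bmatrix}I&0\\D&0\end{bmatrix}$. Indeed, if such a projection has first block row $[X\ \ {-Y}]$, it arises from $K=X^{-1}Y$. For any two closed-loop maps $T$ and $T_1$, this gives a form of the Youla parametrization [13]:
$$\begin{aligned}&T=T_1+T_1TS_1,\ \text{ and}\\ &T_1+T_1XS_1\text{ is a closed-loop map for every stable }X\text{ with }X(0)=T(0).\end{aligned}\tag{2}$$

**Assumption II.1.** There is a polynomial closed-loop map $T$ of degree at most $\ell$, where $\ell\ge1$, with $\|T\|_\infty\le\gamma$. The input component of $Sd$ always takes values in a subspace $\mathbb L$ with $\mathbb U+\mathbb L=\mathbb U$.

The controller behind $T$ is used only in the analysis. For $\mathbb U=\mathbb R^m$, the assumption holds for *every* plant and every $\gamma>\gamma_\star$, with a suitable $\ell$. To see this, take $T_1$ in (2) from a deadbeat observer-based controller, and let $X$ be a long Taylor polynomial of a nearly optimal $T$. If $P$ is a polynomial, the assumption holds for every $\mathbb U$ with $K=0$.

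**Lemma II.1.** *Suppose Assumption II.1 holds, and let $f$ be a trajectory on an interval containing $I=[k,k+\ell)$. Then $f=f^-+f^+$, where*

- *$f^+$ is a trajectory that vanishes before time $k$ and has zero state at time $k$;*
- *$f^-$ is a trajectory that vanishes from time $k+\ell$ on, and remains a trajectory when continued by zero;*
- *on $I$, we have $f^+=Tf_I$ and $f^-=Sf_I$.*

*Proof.* By controllability, $f$ extends to a trajectory on $\mathbb Z$ that is at rest in the remote past. For this extension $Tf=f$. Take $f^-=Tf_{(-\infty,k)}$ and $f^+=Tf_{[k,\infty)}$. ∎

**Definition II.1.** A matrix $H$ whose columns are trajectories on a finite interval $W$ has *excitation level* $s>0$ if, for every finitely supported trajectory $w$ on $\mathbb Z$, there is an $\alpha$ with $H\alpha=w_W$ and $s\|\alpha\|\le\|w\|$.

**Assumption II.2.** The available data matrix is $\tilde H=H+E$, where $H$ has excitation level $s$ on $W=[-n,3n)$ and $\|E\|\le\delta$.

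No structure is imposed on $E$, and the columns of $H$ may come from one experiment or from many. If the Fundamental Lemma applies, the smallest nonzero singular value of $H$ is an excitation level; compare [14]. That value can be very small because of weakly excited states, whereas Definition II.1 admits levels that do not depend on the plant.

**Lemma II.2.** *Let $G$ be any closed-loop map, or a stacked normalized right coprime factorization of $P$. Let $H$ be the Hankel matrix, of fixed depth and with $N$ columns, of the stationary response of $G$ to standard Gaussian white noise. Almost surely, for all large $N$, the matrix $H$ has excitation level $\sqrt N/2$ and $\|H\|\le2\sqrt N\|G\|_\infty$.*

*Proof.* Let $G_Wv=(Gv)_W$ for $v\in\ell_2$. The columns of $H$ have covariance $\Sigma=G_WG_W^\top$ and lie in its image. By the ergodic theorem, eventually $N\Sigma/4\preceq HH^\top\preceq4N\Sigma$. For either choice of $G$, a finitely supported trajectory has the form $w=Gv$ with $\|v\|=\|w\|$. Hence
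$$w_Ww_W^\top\preceq\|w\|^2\Sigma\preceq(4\|w\|^2/N)HH^\top,$$
so $w_W=H\alpha$ for some $\alpha$ with $\|\alpha\|\le2\|w\|/\sqrt N$. ∎

## III. Data-driven MPC with noisy data

### A. Continuity under re-optimization

At time $t=in+j$, with $i\ge0$ and $j\in[0,n)$, we solve the following problem over $\alpha$ and over signals $\hat w=(\hat u,\hat y)$ and $\sigma$ on $[-n,3n)$:
$$\begin{aligned}\min_{\hat w,\alpha,\sigma}\quad&\|\hat w\|^2+\mu^2\|\alpha\|^2+\lambda^2\|\sigma\|^2\\ \text{s.t.}\quad&\hat w+\sigma=\tilde H\alpha,\\ &\hat w_k=\tilde w_{in+k},&&k\in[-n,j),\\ &\hat u_k\in\mathbb U,&&k\in[j,2n),\\ &\hat w_k=0,&&k\in[2n,3n).\end{aligned}\tag{3}$$
We then command $\tilde u_t=\hat u_j$. The weights $\mu,\lambda$ are positive. The problem is always feasible and has a unique solution.

For $j=0$, this is the robust problem of [4] with prediction horizon $3n$, except that the slack also acts on the inputs; compare [15]. The scheme in [4] applies the first $n$ planned inputs in open loop. Here they are updated as measurements arrive.

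Let $V_i$ be the optimal cost at time $in$. The candidate with $\alpha=0$ and zero future gives
$$\|\tilde w_{[(i-1)n,in)}\|^2\le V_i\le(1+\lambda^2)\|\tilde w_{[(i-1)n,in)}\|^2. \tag{4}$$

**Assumption III.1.** With $\Lambda=8\lceil\log_2n\rceil+100$ and $\kappa=\lfloor n/\ell\rfloor$, we have $\kappa\ge2\gamma^2\ln(\gamma\Lambda)$ and
$$\frac\gamma\lambda\le\frac1\Lambda,\qquad\frac\mu s\le\frac1{10},\qquad\frac{\lambda\delta}\mu\le\frac1\Lambda. \tag{5}$$

The condition on $\kappa$ holds for all large $n$. In [4], the weights scale with the noise bound $\bar\varepsilon$ as $\mu^2\propto\bar\varepsilon^{\beta_\alpha}$ and $\lambda^2\propto\bar\varepsilon^{-\beta_\sigma}$, with positive exponents satisfying $\beta_\alpha+\beta_\sigma<2$. This implies (5) for small $\bar\varepsilon$.

Collect the decision variables in $z=(\hat w,\mu\alpha,\lambda\sigma)$, so that the cost is $\|z\|^2$. Let $z_i^j$ be the solution of (3). For the analysis we also allow $j=n$. Put
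$$\bar d_i=\|d_{[(i-1)n,(i+1)n)}\|.$$

**Proposition III.1.** *Under Assumptions II.1, II.2 and III.1, the closed loop satisfies*
$$\|z_i^j-z_i^0\|\le\frac{5.1}{\Lambda}\|z_i^0\|+1.7\lambda\bar d_i\qquad\text{for all }i\ge0,\ 0\le j\le n. \tag{6}$$

The proof is given in Appendix A and has three steps. We first decompose the prediction errors into orthogonal innovations. We then use the controller of Assumption II.1 to bound the cost of each innovation. Finally, we add up these costs by chaining.

### B. Closed-loop stability and robustness

We next treat the instants at which the window moves. Let $\Theta z$ be obtained from $z$ by setting $\alpha$ to zero, keeping $\hat w$ and $\lambda\sigma$ only on $[0,2n)$, and shifting these parts to $[-n,n)$.

**Proposition III.2.** *Under Assumptions II.1, II.2 and III.1, Problem (3) at time $(i+1)n$ has a feasible point $z'$ with $\|z'-\Theta z_i^n\|\le0.13\|z_i^n\|$.*

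*Proof.* Write $z=z_i^n=(\hat w,\mu\alpha,\lambda\sigma)$.

**(i). A finitely supported trajectory.** The signal $f=H\alpha$ is a trajectory, and $f=\hat w+r$ with $r=\sigma-E\alpha$. By (5), $\gamma\|r\|\le0.0101\|z\|$.

Apply Lemma II.1 at $k=2n$. Since $\hat w$ vanishes on $[2n,3n)$, the part $f^-$ equals $Sr_{[2n,2n+\ell)}$ on $[2n,2n+\ell)$. Its inputs from time $2n$ on therefore lie in $\mathbb L\subseteq\mathbb U$, and
$$\|f^-_{[2n,\infty)}\|\le0.0101\|z\|,\qquad\|f^-\|\le\|\hat w\|+\gamma\|r\|\le1.0101\|z\|.$$

Among $\kappa$ disjoint intervals of length $\ell$ in $[-n,0)$, one carries at most a fraction $1/\kappa$ of $\|f^-\|^2$. Split $f^-$ there by Lemma II.1, and let $w'$ be the later part. It is a finitely supported trajectory, it equals $f^-$ from time $0$ on, and
$$\|w'\|\le\sqrt{1+\gamma^2/\kappa}\,\|f^-\|\le1.07\|z\|.$$

**(ii). The candidate.** We keep the old time index, so the new window is $[0,4n)$. Define

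- $\alpha'=H^\dagger w'_{[0,4n)}$;
- $\hat w'=\hat w$ on $[0,2n)$ and $\hat w'=w'$ on $[2n,4n)$;
- $\sigma'=r_{[0,2n)}+E\alpha'$.

Then $\hat w'+\sigma'=\tilde H\alpha'$. The initial condition holds because $\hat w$ equals the measured signal on $[0,n)$. The input and terminal constraints hold by Part (i) and $\ell\le n$.

The first component of $z'-\Theta z$ has norm at most $0.0101\|z\|$. The second has norm $\mu\|\alpha'\|\le0.107\|z\|$. The third has norm at most $\lambda\|E\alpha\|+\lambda\|E\alpha'\|\le0.0111\|z\|$. These add up to less than $0.13\|z\|$. ∎

The two propositions give the main result.

**Theorem III.1.** *Suppose Assumptions II.1, II.2 and III.1 hold. For every initial trajectory $w_{[-n,0)}$, every $d$ and every $i\ge1$, the closed loop satisfies*
$$\|w_{[-n,in)}\|\le4\sqrt{V_0}+30\lambda\|d_{[-n,in)}\|, \tag{7}$$
$$\sqrt{V_i}\le5\cdot1.05^{-i}\sqrt{V_0}+120\lambda\max_{0\le k<i}\bar d_k. \tag{8}$$
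*In particular, it is exponentially stable for $d=0$. For the weights $\lambda=\gamma\Lambda$ and $\mu=s/10$, the $\ell_2$ gain is at most $30\gamma\Lambda$, and (5) reduces to*
$$\delta\le\frac{s}{10\gamma\Lambda^2}. \tag{9}$$

*Proof.* Write $z_k=z_k^0$, and let $z'$ be the point from Proposition III.2 at time $(k+1)n$. By (6),
$$\|z'-\Theta z_k\|\le0.13\|z_k\|+1.13\|z_k^n-z_k\|\le0.19\|z_k\|+2\lambda\bar d_k.$$
Since $z_{k+1}$ is the minimum-norm point of a convex set containing $z'$, we have $\|z_{k+1}\|^2\le\langle z_{k+1},z'\rangle$. Hence
$$\|z_{k+1}\|^2\le\langle z_{k+1},\Theta z_k\rangle+\|z_{k+1}\|\,(0.19\|z_k\|+2\lambda\bar d_k). \tag{10}$$

For $1\le\varrho\le1.05$, put
$$Z^2=\sum_{k=0}^i\varrho^{2k}\|z_k\|^2,\qquad\mathcal D^2=\sum_{k=0}^{i-1}\varrho^{2k}\bar d_k^2.$$
Let $Z_1^2,Z_2^2,Z_3^2$ be the contributions to $Z^2$ of the entries of $(\hat w,\lambda\sigma)$ on $[-n,0)$, $[0,n)$ and $[n,2n)$. By the Cauchy–Schwarz inequality,
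$$\sum_{k=0}^{i-1}\varrho^{2k+1}\langle z_{k+1},\Theta z_k\rangle\le Z_1Z_2+Z_2Z_3\le Z^2/\sqrt2.$$
Multiply (10) by $\varrho^{2k+2}$ and sum. Since $1/\sqrt2+0.19<0.9$, we obtain $Z^2\le V_0+0.9\varrho Z^2+2\varrho\lambda\mathcal DZ$. Therefore
$$Z\le\sqrt{\frac{V_0}{1-0.9\varrho}}+\frac{2\varrho\lambda\mathcal D}{1-0.9\varrho}.$$

For $\varrho=1$, we have $\mathcal D\le\sqrt2\|d_{[-n,in)}\|$, and $\|\tilde w_{[-n,in)}\|\le Z$ by (4). With $w=\tilde w-d$, this gives (7). For $\varrho=1.05$, we have $\sqrt{V_i}\le\varrho^{-i}Z$ and $\varrho^{-i}\mathcal D\le3.13\max_k\bar d_k$, which gives (8). Exponential stability follows from (4) and (8). ∎

Offline noise thus causes no residual error. The tuning requires only bounds on $\gamma$, $\ell$ and $s$. For long data as in Lemma II.2, corrupted by i.i.d. zero-mean noise with covariance $\varsigma^2I$, condition (9) holds once $\varsigma<1/(20\gamma\Lambda^2)$. Moreover, $d$ may depend on $w$. By the small-gain argument, (7) therefore covers nonlinear or time-varying unmodeled dynamics $w\mapsto d$ of gain below $1/(30\lambda)$.

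The next two results treat constraint sets for which Assumption II.1 fails.

**Corollary III.1.** *Suppose the assumptions of Theorem III.1 hold with $\mathbb R^m$ in place of $\mathbb U$, and $\mathbb U$ contains the ball of radius $\bar u$ around the origin. If $6\sqrt{V_0}+130\lambda\sup_k\bar d_k\le\bar u$, then the constrained scheme satisfies (7) and (8).*

*Proof.* Removing the constraints does not increase $V_0$. By (6) and (8), all solutions of the unconstrained scheme then have norm at most $\bar u$. They satisfy the input constraints, so the two schemes coincide. ∎

For stable plants, the constraints may be active at any time. Let $P=\sum_kP_k\zeta^k$ be stable, and put $\vartheta=\sum_{k>\ell}\|P_k\|$. Consider an experiment from rest with input $u^{\rm d}_{[0,N)}$ and record $\tilde w^{\rm d}=w^{\rm d}+\varepsilon$. Let $\tilde H=H_{4n}(\tilde w^{\rm d}_{[\ell,N)})$. Suppose $H_{4n+\ell}(u^{\rm d})$ has full row rank, and let $s$ be its smallest singular value. Let $\bar s$ be the norm of the depth-$4n$ Hankel matrix of $u^{\rm d}$ extended by zero to $\mathbb Z$.

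**Corollary III.2.** *In this setting, suppose Assumption III.1 holds with*
$$\gamma^2\ge1+(\|P\|_\infty+\vartheta)^2,\qquad\delta\ge\|H_{4n}(\varepsilon)\|+\vartheta\bar s.$$
*Then, for every closed convex $\mathbb U\ni0$ and every state $x_{-n}$ with free response $y^0$,*
$$\|w\|\le5\sqrt{V_0}+31\lambda(\|d\|+\|y^0\|),$$
*where the norms are taken on any interval $[-n,in)$.*

*Proof.* The truncated plant $P^\ell=\sum_{k\le\ell}P_k\zeta^k$ satisfies Assumption II.1 with $K=0$. Its trajectories on $[-n,3n)$ are determined by their inputs on $[-n-\ell,3n)$. Its response to $u^{\rm d}$ therefore gives a Hankel matrix with excitation level $s$, and this matrix differs from $\tilde H$ by at most $\delta$.

Apply (7) to the trajectory $(u,P^\ell u)$, with disturbance $d+(0,\,y^0+(P-P^\ell)u)$. This gives
$$\|w\|\le4\sqrt{V_0}+(30\lambda+1)(\|d\|+\|y^0\|+\vartheta\|w\|).$$
Since $\bar s\ge s$, (5) implies $\lambda\vartheta\le10^{-3}$ and $\lambda\ge100$. The claim follows. ∎

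If $\mathbb U$ is bounded, no controller has a global gain below $\sqrt{1+\|P\|_\infty^2}$, because its action is negligible against large input disturbances. The gain in Corollary III.2 is then also within $O(\log n)$ of the optimum, for the smallest admissible $\gamma$ and $\lambda$.

The closed-loop results [3]–[5], [7] establish practical stability for sufficiently small output noise. They allow shorter windows than ours, as well as active constraints for unstable plants, and are not subsumed by Theorem III.1. Computable guarantees are available for explicitly robust methods, such as tube-based control from state data [16] and synthesis by matrix inequalities [17]. Gap metrics for data-based system descriptions were studied in [18].

To our knowledge, no earlier result places the noise threshold or the gain of regularized DD-MPC within polylogarithmic factors of the optimum. This is not to be expected a priori, since the regularized problem treats uncertainty optimistically [19] and linear-quadratic output feedback has no absolute margins [20]. The logarithm is related to the one in triangular truncation [21] and in the perturbation of Cholesky factors [22].

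## IV. Limits of noise tolerance

Throughout this section, $\mathbb U=\mathbb R^m$.

### A. A lower bound for all LTI designs

Statistical lower bounds are known for stabilization from data [23] and for finite-horizon predictive control with state measurements [24]. The following bound is deterministic and is expressed in the same quantities as (9).

**Theorem IV.1.** *There is a universal constant $c$ with the following property. Every plant (1), with optimal gain $\gamma_\star$, belongs to a family $\mathcal F$ of controllable and observable LTI plants such that:*

1. *All members of $\mathcal F$ satisfy Assumption II.1 with $\gamma=c\gamma_\star$ and a common $\ell$.*
2. *For every large $n$, there are a Hankel matrix $\tilde H$ and a number $s>0$ with which every member of $\mathcal F$ satisfies Assumption II.2 for $\delta=cs/\gamma_\star$.*
3. *No strictly causal LTI controller stabilizes all members of $\mathcal F$.*

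*Proof.* Let $T_1$ be a polynomial closed-loop map with $\|T_1\|_\infty\le2\gamma_\star$. For an integer $k\ge1$, put $\rho=2^{-1/(2k)}$ and $X^\rho(\zeta)=X(\rho\zeta)$. Fix $k$ so large that
$$(1+4\gamma_\star^2)\|T_1-T_1^\rho\|_\infty<\gamma_\star/17. \tag{11}$$

Let $\beta=34/\gamma_\star\le34$. For real vectors $a\perp b$ with $\|a\|\|b\|\le\beta$, define
$$U=I+\zeta^kab^\top,\qquad\text{so that}\qquad U^{-1}=I-\zeta^kab^\top.$$
Since $U(0)=I$, the image under $U$ of the graph of $P$ is the graph of a causal transfer matrix. Let $\mathcal F$ consist of minimal realizations of these transfer matrices.

**(i). Gains.** The polynomial $UT_1U^{-1}$ is a closed-loop map of the transformed plant. Its degree is at most $\deg T_1+2k$, and its norm is at most $2(1+\beta)^2\gamma_\star$.

**(ii). Data.** Let $n\ge k$, and let $G$ be a stacked normalized right coprime factorization of $P$. By Lemma II.2, there is a trajectory $w^{\rm d}$ of (1) whose Hankel matrix $H^+$ on $[-2n,3n)$ has an excitation level $s_0$ with $\|H^+\|\le4s_0$. Let $\tilde H$ consist of its rows on $[-n,3n)$.

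For the transformed plant, let $H$ be the corresponding Hankel matrix of $Uw^{\rm d}$. The difference $H-\tilde H$ is $I\otimes ab^\top$ times a row submatrix of $H^+$, so $\|E\|\le4\beta s_0$.

Every finitely supported trajectory of the transformed plant is $w'=Uw$ for a finitely supported trajectory $w$ of (1), and $\|w\|\le(1+\beta)\|w'\|$. If $H^+\alpha=w_{[-2n,3n)}$, then $H\alpha=w'_{[-n,3n)}$. Thus $H$ has excitation level $s=s_0/(1+\beta)$. Statements 1 and 2 hold with $c=5000$.

**(iii). No common controller.** Suppose $K$ stabilizes all of $\mathcal F$. Let $\tilde K$ be a left coprime kernel representation of $K$, so that its closed-loop map for (1) is $T=G(\tilde KG)^{-1}\tilde K$. The matrix $UG$ is a right coprime factorization of the transformed plant. Internal stability [13] therefore means that
$$\det(\tilde KUG)=\det(\tilde KG)\,(1+\zeta^kb^\top Ta)$$
has no zeros in $|\zeta|\le1$.

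For orthonormal real $a,b$, it follows that $f=\beta\zeta^kb^\top Ta$ takes no real value of modulus at least one on the unit disk. As in the gain margin problem [25], we use that $\psi(x)=2x/(1+x^2)$ maps the disk conformally onto the complement of these values. The Schwarz lemma gives $|\psi^{-1}(f(\zeta))|\le|\zeta|^k$. Hence $|f(\zeta)|\le2|\zeta|^k/(1-|\zeta|^{2k})$, and
$$|b^\top T(\zeta)a|\le4/\beta\qquad\text{for }|\zeta|=\rho.$$

Suppose a real matrix $X$ satisfies $|b^\top Xa|\le c_0$ for all orthonormal pairs. Then its skew part has norm at most $c_0$, and the eigenvalues of its symmetric part lie in an interval of length $2c_0$. So $X$ is within $2c_0$ of a multiple of $I$. Applied to real and imaginary parts, this gives $\|T(\zeta)-\tau I\|\le16/\beta$ for some $\tau\in\mathbb C$. Since $T(\zeta)$ is singular, $|\tau|\le16/\beta$. Therefore
$$\|T^\rho\|_\infty\le32/\beta=16\gamma_\star/17.$$

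By (2), $T'=T_1+T_1T^\rho S_1$ is a closed-loop map of (1), and $T^\rho=T_1^\rho+T_1^\rho T^\rho S_1^\rho$. Now (11) gives $\|T'-T^\rho\|_\infty<\gamma_\star/17$. Thus $\|T'\|_\infty<\gamma_\star$, a contradiction. ∎

Consequently, no method that returns a strictly causal LTI controller can satisfy Theorem III.1 with (9) replaced by $\delta\le c^2s/\gamma$. This holds whether the method is direct or based on identification. In this worst-case sense, (9) is optimal up to $O(\log^2n)$. The lower bound allows noise on the recorded inputs. It makes no claim about adaptive or time-varying controllers, and (3) itself is $n$-periodic.

### B. The implementation and the logarithm

Neither of the two customary implementations satisfies Theorem III.1. The open-loop $n$-step scheme has gain at least $2^{n-2}$ for the plant $x_{t+1}=2x_t+u_t$, $y_t=x_t$, because it does not react to a disturbance at the start of a block.

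The *sliding-window* scheme re-centers the window at every time and solves (3) with $j=0$. It can fail even for a static plant.

**Proposition IV.1.** *Consider the scalar plant $y=u$. For all sufficiently large $n$, all $\lambda\ge1$ and all $0<\mu\le s$, there is a trajectory whose Hankel matrix has excitation level $s$ and which has the following property. Corrupting one output sample, with $\|E\|=30s/\sqrt n$, makes the sliding-window scheme unstable.*

This plant satisfies Assumption II.1 with $\gamma=\sqrt2$ and $\ell=1$. For large $n$ and the weights of Theorem III.1, the updated scheme therefore stabilizes it from the same corrupted data.

Finally, the last condition in (5) cannot be improved by more than a constant factor.

**Proposition IV.2.** *Consider the scalar plant $y=0$. There is a universal constant $c'$ such that the following holds for all sufficiently large $n$, all $\lambda\ge1$ and $\mu=s/10$. Some data matrix, not necessarily Hankel, satisfies Assumption II.2 with $\lambda\delta/\mu\le c'/\ln n$ and makes the scheme (3) unstable.*

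For $\lambda=\gamma\Lambda$ and $\mu=s/10$, the order of the threshold (9) is thus exact in the worst case. The proofs are given in Appendices B and C.

## V. Conclusion

With a sufficiently long window that moves only every $n$ steps, the inherent robustness of regularized DD-MPC is close to the best robustness an LTI design can offer. Without input constraints, its gain is optimal up to $O(\log n)$ and its worst-case noise tolerance up to $O(\log^2n)$. Convex input constraints are covered locally in general and globally for stable plants. Active constraints for unstable plants and output constraints remain open. It is also open whether other weights can save one of the two logarithms.

## Appendix A: Proof of Proposition III.1

Shift time so that $i=0$. Write
$$z^j=(\hat w^j,\mu\alpha^j,\lambda\sigma^j),\qquad J_j=\|z^j\|^2,\qquad\eta=1/\Lambda\le0.01.$$
Let $\mathcal Z_j$ be the feasible set of (3) at step $j$. Since $\tilde u_j\in\mathbb U$, we have $\mathcal Z_{j+1}\subseteq\mathcal Z_j$. As $z^j$ is the minimum-norm point of the convex set $\mathcal Z_j$,
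$$\|z^k-z^j\|^2\le J_k-J_j\qquad\text{for }0\le j\le k\le n. \tag{12}$$
It therefore suffices to bound $\Delta=\sqrt{J_n-J_0}$ by the right-hand side of (6).

**(i). Innovations.** Let $\mathcal R_j$ be the space of trajectories on $[-n,j)$ with zero initial state. Let $\mathcal N_j$ be its orthogonal complement among signals on $[-n,j)$. After extension by zero, $\mathcal N_j\subseteq\mathcal N_{j+1}$.

For $j\in[0,n)$, let $\Pi_j$ be the orthogonal projection onto $\mathcal N_{j+1}\ominus\mathcal N_j$, and let $\Pi=\sum_j\Pi_j$. The $\Pi_j$ are mutually orthogonal, and $\Pi_jf$ depends only on $f_{[-n,j+1)}$. We claim that every trajectory $f$ on $[-n,n)$ satisfies
$$\|\Pi f\|\le\eta\|f_{[-n,0)}\|. \tag{13}$$

The argument resembles the horizon estimates in [26]. Subtracting an element of $\mathcal R_n$ does not change $\Pi f$. We may thus assume $f_{[-n,0)}\perp\mathcal R_0$, which does not increase the right-hand side of (13). Put $e_k=\|f_{[-n+k\ell,0)}\|^2$. Then
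$$\operatorname{dist}(f,\mathcal R_n)^2=e_0+\|\Pi f\|^2.$$

For $0\le k<\kappa$, split $f$ at time $-n+k\ell$ by Lemma II.1. Since $f^+\in\mathcal R_n$,
$$e_0+\|\Pi f\|^2\le\|f^-\|^2\le e_0-e_k+\gamma^2(e_k-e_{k+1}).$$
This implies $e_{k+1}\le(1-\gamma^{-2})e_k$. For $k=\kappa-1$ it also implies
$$\|\Pi f\|^2\le(\gamma^2-1)e_{\kappa-1}\le\gamma^2(1-\gamma^{-2})^\kappa e_0\le\eta^2e_0,$$
where the last step uses Assumption III.1. This proves (13).

By (13), the map $f_{[-n,0)}\mapsto\Pi f$ is well defined on trajectories. Extend it by zero on the orthogonal complement of its domain. We obtain a linear map $\Gamma$ with $\|\Gamma\|\le\eta$, depending only on the entries on $[-n,0)$, such that $\Pi f=\Gamma f$ for all trajectories $f$.

**(ii). The cost of one innovation.** For a signal $a$ supported on $[-n,n)$, the trajectory $Ta$ is supported in $[-n,2n)$. Define
$$\alpha(a)=-H^\dagger Ta,\qquad\xi(a)=\big(Sa,\ \mu\alpha(a),\ \lambda(E\alpha(a)-a)\big).$$
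Then $\xi(a)$ satisfies the first constraint of (3). Write
$$\xi(a)=\lambda\big[(0,0,-a)+\Psi a\big].$$
Since $\|Sa\|\le\gamma\|a\|$ and $\|\alpha(a)\|\le\gamma\|a\|/s$, condition (5) gives $\|\Psi\|\le1.01\eta$.

Let $a$ lie in the range of $\Pi_j$. Then $a_{[-n,j)}\in\mathcal R_j$, so $Sa$ vanishes before time $j$. It also vanishes from time $2n$ on, and its inputs lie in $\mathbb L$. Hence $z^j+\mathbb R\,\xi(a)\subseteq\mathcal Z_j$. Optimality gives $\langle z^j,\xi(a)\rangle=0$, that is,
$$\Pi_j\lambda\sigma^j=\Pi_j\Psi^\top z^j. \tag{14}$$

Now let $g=(\tilde w-\hat w^j)_{[-n,j+1)}$ and $a^j=\Pi_jg$. The only nonzero entry of $g$ is the output prediction error at time $j$. Thus $g\perp\mathcal N_j$, and $g-a^j\in\mathcal R_{j+1}$. Up to time $j$ we therefore have $Sa^j=Sg=g$, where the second equality uses $S(0)(0,y)=(0,y)$.

It follows that $z^j+\xi(a^j)\in\mathcal Z_{j+1}$. By the orthogonality just proved,
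$$J_{j+1}-J_j\le\|\xi(a^j)\|^2\le1.02^2\|\lambda a^j\|^2. \tag{15}$$

To compute $a^j$, write
$$\tilde w-\hat w^j=(w-H\alpha^j)+v^j,\qquad v^j=d+\sigma^j-E\alpha^j,$$
with all signals restricted to $[-n,n)$. The first term is a trajectory, and it equals $-v^j$ on $[-n,0)$. Part (i) gives $a^j=\Pi_j(I-\Gamma)v^j$. With (14), we obtain
$$\lambda a^j=\Pi_j\big[\lambda(I-\Gamma)d+Fz^j\big],\qquad Fz=\Psi^\top z-\Gamma\lambda\sigma-(I-\Gamma)\lambda E\alpha. \tag{16}$$
The linear map $F$ does not depend on $j$, and $\|F\|\le3.02\eta$ by (5).

**(iii). Chaining.** Let $h=\lceil\log_2n\rceil$. For $j\in[0,n)$ and $0\le r\le h$, put $j_r=2^r\lfloor j/2^r\rfloor$. Then $j_0=j$, $j_h=0$, and
$$z^j-z^0=\sum_{r=0}^{h-1}(z^{j_r}-z^{j_{r+1}}).$$

Fix $r$. The $r$-th term vanishes unless $j$ lies in the second half of a dyadic interval $[k,k+2^{r+1})$. On that half, it is the constant vector $z^{k+2^r}-z^k$. Orthogonality of the $\Pi_j$ and (12) give
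$$\sum_j\|\Pi_jF(z^{j_r}-z^{j_{r+1}})\|^2\le\|F\|^2\sum_k(J_{k+2^r}-J_k)\le\|F\|^2\Delta^2,$$
where $k$ runs over the nonnegative multiples of $2^{r+1}$ with $k+2^r<n$. The triangle inequality over the $h$ scales yields
$$\Big(\sum_j\|\Pi_jFz^j\|^2\Big)^{1/2}\le\|F\|\,(\|z^0\|+h\Delta).$$

Summing (15) over $j$ and using (16), we find
$$\Delta\le1.02\big[1.01\lambda\bar d_0+3.02\eta\|z^0\|+3.02\eta h\Delta\big].$$
Since $\eta h\le1/8$, the coefficient of $\Delta$ on the right is less than $0.39$. Hence $\Delta\le1.7\lambda\bar d_0+5.1\eta\|z^0\|$. ∎

## Appendix B: Proof of Proposition IV.1

**(i). The data.** Put $M=4n$, $\theta=30/\sqrt n$ and $\phi=(1,\dots,1)^\top/\sqrt M$. Index Hankel matrices so that entry $(k,i)$ is sample $i+k$, with $k\in[-n,3n)$ and $i\in[0,N)$. Here $N\ge2M$ is a multiple of $M$.

Let $p$ be $M$-periodic, with zero mean and all other discrete Fourier coefficients nonzero. Choose a sequence $g$ recursively so that the row $\phi^\top H_M(g)$ equals $s$ in column $M$ and zero elsewhere. Use the input $u^{\rm d}=g+\tau p$, and subtract $\theta s$ from output sample $M$. Then $\|E\|=\theta s$. With $v=H_M(u^{\rm d})\alpha$ and $a_k=\alpha_{M-k}$,
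$$\tilde H\alpha=(v,\ v-\theta sa),\qquad\phi^\top v=sa_0.$$

Conversely, fix $(v,a)$ with $\phi^\top v=sa_0$. The other $N-M$ columns of $H_M(u^{\rm d})$ lie in $\phi^\perp$ and must produce a prescribed vector in $\phi^\perp$. As $\tau\to\infty$, this vector divided by $\tau$ has a limit independent of $N$. The Gram matrix of these columns, divided by $\tau^2$, tends to $N/M-1$ times a fixed matrix that is positive definite on $\phi^\perp$.

Choosing first $N$ and then $\tau$ large therefore makes the smallest possible $\|\alpha\|^2$, as a quadratic form in $(v,a)$, arbitrarily close to $\|a\|^2$. Taking $a_k=0$ for $k\ne0$ shows that $H$ then has excitation level $s$, because the trajectory $(v,v)$ has norm $\sqrt2\|v\|$.

**(ii). The feedback.** For $d=0$, the closed loop is a recursion $u_t=\sum_{k=1}^nb_ku_{t-k}$. It has a real characteristic root above one if $\sum_kb_k>1$, that is, if the constant past $u=y=1$ produces $\hat u_0>1$. By strict convexity and continuity, it suffices to prove this with $\|a\|^2$ in place of $\|\alpha\|^2$.

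Put $\omega=\lambda^2/(1+\lambda^2)\ge1/2$, $\epsilon=\mu^2/s^2\le1$ and $x=\phi^\top v/\sqrt n$. For $k\ne0$, minimize over $a_k$ and, where it is free, over $\hat w_k$. Up to constants, this leaves the cost $c_k(v_k-1)^2$ for $k<0$ and $c_kv_k^2$ for $k>0$, with $c_k\ge1/2$. Eliminating these $v_k$ and $\hat w_0$ leaves
$$n\bar c\Big(x-\frac12-\frac{v_0}{2n}\Big)^2+n\epsilon x^2+\omega\big[v_0^2+(v_0-30x)^2\big],$$
where $\bar c=M/\sum_{k\ne0}c_k^{-1}\ge1/2$ and $\hat u_0=\omega v_0$.

With $\nu=\bar c\,(x-\frac12-\frac{v_0}{2n})$, the stationarity conditions are
$$\nu+\epsilon x=\frac{30\omega}n(v_0-30x),\qquad4\omega v_0=60\omega x+\nu.$$
The parameters $1/\bar c$, $\epsilon$ and $\omega$ lie in a fixed compact set. Uniformly over this set,
$$x=\frac1{2(1+\epsilon/\bar c)}+O(1/n),\qquad\hat u_0=\Big(15\omega-\frac\epsilon4\Big)x+O(1/n)\ge\frac{29}{24}-O(1/n).$$
Thus $\hat u_0>1$ for large $n$. ∎

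## Appendix C: Proof of Proposition IV.2

Put $\theta=1/\ln n$ and $q=\lfloor\sqrt n/2\rfloor$. All constants in $O(\cdot)$ are universal.

**(i). A nearly isometric filter.** Define
$$\varphi(\zeta)=\pi\,\frac{\sum_{k=1}^q\zeta^k/k}{\sum_{k=1}^q1/k},\qquad L=\left(\begin{bmatrix}1&\varphi/q\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-\varphi/q&1\end{bmatrix}\right)^{q}.$$
Both $L$ and $L^{-1}$ are polynomials of degree at most $2q^2\le n/2$, and $L(0)=I$. Since $|\varphi|\le\pi$ on the closed unit disk,
$$L=\begin{bmatrix}\cos\varphi&\sin\varphi\\-\sin\varphi&\cos\varphi\end{bmatrix}+O(1/q).$$
In particular $L_{11}(1)<0$ for large $n$, so $L_{11}$ has a real zero $\zeta_0$ with $0<\zeta_0<1$.

The partial sums of $\sum_k\sin(k\omega)/k$ are uniformly bounded, so $\operatorname{Im}\varphi=O(\theta)$ on the unit circle. There, $L^*L$ has diagonal entries $\cosh(2\operatorname{Im}\varphi)+O(1/q)=1+O(\theta^2)$ and off-diagonal entries $O(\theta)$.

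Let $\Omega$ be the matrix of the quadratic form $\|Lf\|^2$ on signals supported in $[-n,3n)$. Partitioned into inputs and outputs, $\Omega$ has diagonal blocks $I+O(\theta^2)$ and off-diagonal blocks $O(\theta)$.

**(ii). The data.** For a constant $c_1$ fixed below, and $n$ so large that $c_1\theta^2\le1$, put
$$\Xi^2=\operatorname{diag}\Big(1.001,\ 1+\frac{\lambda^2}{1+c_1\theta^2}\Big),\qquad\Sigma=(\Xi\Omega\Xi-I)^{-1},$$
where the positive diagonal matrix $\Xi$ acts at each time instant. After scaling on both sides by $(\Xi^2-I)^{-1/2}$, the matrix $\Xi\Omega\Xi-I$ has the same block structure as $\Omega$. So does its inverse. Hence, with constants independent of $c_1$,
$$\Sigma_{uu}=1000I+O(\theta^2),\qquad\Sigma_{uy}=O(\theta/\lambda),\qquad\lambda^2\Sigma_{yy}=(1+c_1\theta^2)I+O(\theta^2).$$
By a Schur complement, $\Sigma-\lambda^{-2}I\succeq0$ if $c_1$ is a sufficiently large universal constant.

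Put $\tilde H=\mu(\Sigma-\lambda^{-2}I)^{1/2}$. Let $H$ be obtained from $\tilde H$ by setting its output rows to zero, and let $E=\tilde H-H$. The input rows have Gram matrix at least $100\mu^2I=s^2I$, so $H$ has excitation level $s$. Moreover, $\|E\|=O(\mu\theta/\lambda)$.

**(iii). Instability.** Eliminating $\alpha$ and $\sigma$ from (3) leaves the cost
$$\hat w^\top(I+\Sigma^{-1})\hat w=\|L\Xi\hat w\|^2.$$
The entries of $L\Xi\hat w$ before time $j$ are fixed by the measurements. All later entries can be made zero, and the resulting $\hat w$ satisfies the terminal constraint because $\deg L^{-1}\le n/2$. This is therefore the optimal plan.

Since $L(0)=I$ and $\deg L\le n/2$, the closed loop with $d=0$ and $y=0$ obeys $(L_{11}u)_t=0$ for all $t\ge0$. It admits the unbounded solution $u_t=\zeta_0^{-t}$. ∎
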